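# Tight Bounds for Adaptive Temporal Difference Learning with Bounded Features and Exact Semi-Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaTD algorithm of Sun, Shen, Chen and Li adds a data-dependent stepsize and momentum to linear temporal difference (TD) learning. We determine how far any such device can reduce the number of updates when each update receives the exact mean semi-gradient. Fix a discount factor $\gamma\in(0,1)$, and let the features have norm at most one and covariance at least $\omega I$. For small $\omega$ and $\epsilon$, the number of semi-gradient queries needed to reach relative squared value error $\epsilon$ is
$$\Theta\Big(\min\big\{\omega^{-1},\ \omega^{-q}\ln^{1-q}\tfrac1\epsilon\big\}\Big),\qquad q=\frac{\pi}{3\pi-2\arcsin\gamma}<\frac12 .$$
The lower bound holds for all randomized algorithms. The AdaTD recursion misses this rate by a polynomial factor. On a tabular instance, its unprojected iterates need $\Omega(\omega^{-p}\ln\frac1\epsilon)$ updates, where $p=\pi/(2\pi-2\arcsin\gamma)>\frac12$, for every choice of positive scalar stepsizes and of momentum weights in $[0,1)$. With negative weights, the same recursion attains the optimal rate in exact arithmetic. The results extend to TD($\lambda$) with $\lambda<1$.

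**Index Terms:** Temporal Difference, Linear Function Approximation, Adaptive Step Size, Momentum, Lower Bounds

## 1 Introduction

Policy evaluation is the task of computing the discounted reward that a fixed policy collects from each state. TD learning [2] does this by moving a parameter along a semi-gradient. With linear features and on-policy data it converges [3], at a speed governed by the smallest eigenvalue $\omega$ of the feature covariance. Even without sampling noise, the standard guarantee is $O(\omega^{-1}\ln\frac1\epsilon)$ updates [4].

Sun, Shen, Chen and Li [1] proposed to accelerate TD by averaging past semi-gradients and dividing by their accumulated norm. Their general guarantee is close to that of TD. They obtain a faster rate under a growth condition motivated by sparse features such as state aggregation. This leaves two questions. How few updates can an adaptive method use under their assumptions? Can a better stepsize rule in their recursion achieve that number?

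We answer both questions for exact mean semi-gradients, the large-batch limit of their setting. The answers depend on the assumption $\|\phi(s)\|\le1$. It bounds the *trace* of the covariance, so only a few directions can have large variance. An adaptive method can find these directions and remove them. We show that nonnegative momentum cannot do so efficiently.

### 1.1 Related works

**Temporal difference learning.** Bhandari, Russo and Singal [4] analyze TD with exact semi-gradients, under the name mean-path TD. The closest lower bound for policy evaluation is due to Li, Lan and Pananjady [5]. It is $\Omega((1-\gamma)^{-1}\ln\frac1\epsilon)$ for methods that stay in the span of past temporal differences. It does not grow as $\omega\to0$, and their algorithm nearly matches it for well-conditioned features.

**Matrix-vector complexity.** Nemirovsky [6] proved lower bounds for deterministic linear solvers. Randomized solvers have been treated with Wishart matrices [7] and by reduction to block Krylov methods [8], [9]. Chen, Epperly, Mahoney, Meyer and Urschel [10] obtain the scaling $\vartheta^{-2}\kappa^{\pi/\vartheta}$ in terms of a spectral condition number $\kappa$ and an angular eigenvalue gap $\vartheta$. Our $p$ is an exponent of this form, and we do not claim it as new.

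For symmetric matrices, a trace bound improves the exponent of conjugate gradients from $1/2$ to $1/3$ [11], [12]. For nonsymmetric matrices, Moret [13] derives superlinear convergence from products of singular values.

**Momentum.** Negative momentum is known to help in games [17], where the shape of the spectrum determines the possible acceleration [18].

### 1.2 Comparison with existing analysis

To our knowledge, neither the upper nor the lower bound with exponent $q$ was known. The main difficulty is the lower bound. The block Krylov reduction replaces $K$ queries by about $K^2$ vectors, so it needs a large dimension. The trace bound leaves only $O(K)$ dimensions at the top of the relevant spectrum. We instead prove that adaptive queries to a random orthogonal block of dimension $n\ge8K$ gain at most a factor $\exp(O(K^2/n))$ over polynomial evaluation (Lemma 4). This factor is large on the top blocks, but those blocks carry little harmonic measure.

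Our algorithm is assembled from known parts. It computes the polynomial of the full orthogonalization method [14] and then applies it, as hybrid Krylov methods do [15]. The new part is its analysis, which uses Harnack's inequality to transfer a product estimate of the kind in [13] from a distant shift to the origin. Hiding an instance by a rotation [6], [8] and bounding polynomials by potential theory [16] are standard.

### 1.3 Our contributions

All statements concern exact semi-gradients and a fixed discount factor.

**c1)** We prove that $K\le c/\omega$ queries give a randomized algorithm only $O(1+K^{1+p}\omega^p)$ correct digits in expectation, in the worst case.

**c2)** We match this bound with the AdaTD recursion, using adaptive stepsizes and nonpositive momentum weights.

**c3)** We construct a tabular instance on which the unprojected recursion with weights in $[0,1)$ gains only $O(K\omega^p)$ digits, whatever its positive scalar stepsizes.

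## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $x^{\mathsf H}$ for the conjugate transpose, and $\|x\|_\Sigma^2=x^{\mathsf H}\Sigma x$. We put $\ln^+=\max\{\ln,0\}$. A Haar matrix is a uniformly distributed real orthogonal matrix. The positive constants $c,C$ may change between occurrences. They depend only on $\gamma$ and, from Section 4 on, on $\lambda$ and $\rho$.

### 2.1 Markov Decision Process

A fixed policy induces a Markov chain on a finite set $\mathcal S$, with transition matrix $\mathcal P$ and rewards $\mathcal R(s,s')$. Let $r(s)$ be the expected reward at $s$. Values are approximated by $\Phi\theta$, where the rows of $\Phi$ are the features $\phi(s)\in\mathbb R^d$. We use the assumptions of [1], with the reward bound set to one.

**Assumption 1.** $|\mathcal R(s,s')|\le1$ for all $s,s'$.

**Assumption 2.** The chain is irreducible and aperiodic. Its stationary law is $\boldsymbol\pi$, and $D=\mathrm{Diag}(\boldsymbol\pi)$.

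**Assumption 3.** $\|\phi(s)\|\le1$ for all $s$, and $\Sigma:=\Phi^\top D\Phi\succeq\omega I$.

An *instance* consists of a chain, rewards and features satisfying these assumptions, in any dimension. Assumption 3 implies
$$\operatorname{tr}\Sigma\le1,\qquad d\le1/\omega. \tag{1}$$
The mean semi-gradient of TD(0) is
$$g(\theta)=b-A\theta,\qquad A=\Phi^\top D(I-\gamma\mathcal P)\Phi,\qquad b=\Phi^\top Dr .$$
Its zero $\theta^*$ is the TD fixed point. We exclude the trivial case $\theta^*=0$ and measure the relative squared value error
$$\mathcal E(\theta)=\|\theta-\theta^*\|_\Sigma^2\big/\|\theta^*\|_\Sigma^2 .$$

## 3 Limits of Adaptive Temporal Difference Learning

### 3.1 TD with exact semi-gradients

A *$K$-query algorithm* knows $d$ and the parameters of the class. It evaluates $g$ at no more than $K$ points and returns a vector $\hat\theta$. Each choice may be any measurable function of earlier answers and a random seed.

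This covers projection, averaging, and coordinatewise or matrix stepsizes computed from semi-gradients. It does not cover methods that read the features separately or multiply by $A^\top$.

We pay particular attention to the recursion
$$m^k=\beta_km^{k-1}+(1-\beta_k)g(\theta^k),\qquad \theta^{k+1}=\theta^k+\eta_km^k, \tag{2}$$
started from $\theta^0=m^{-1}=0$. AdaTD takes a constant $\beta_k\in[0,1)$ and $\eta_k=\eta/\sqrt{v^k+\delta}$, where $v^k=\sum_{i\le k}\|g(\theta^i)\|^2$. It also projects onto a ball and replaces $g$ by a sample.

If the samples are averaged over batches of growing size, any fixed number of AdaTD iterates converge in probability to those driven by $g$. This follows from the ergodic theorem and continuity. Lower bounds for exact semi-gradients therefore constrain every guarantee for AdaTD that is uniform in the batch size.

### 3.2 Algorithm development

Since $g(\theta)=A(\theta^*-\theta)$, a step of (2) with weight zero multiplies the error by $I-\eta A$. Such a step can remove a real eigenvalue.

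Now take two steps with a common stepsize $\eta$ and weights $0$ and $\beta$. They multiply the error by $I-2\eta A+(1-\beta)\eta^2A^2$. For $z=|z|e^{\mathrm i\xi}$ with $|\xi|<\pi/2$, the choice
$$\eta=\cos\xi/|z|,\qquad \beta=-\tan^2\xi \tag{3}$$
turns this matrix into $(I-A/z)(I-A/\bar z)$. Thus negative momentum can remove a complex pair.

> **Algorithm 1: Adaptive TD with negative momentum**
>
> **Parameter:** a budget $K\ge3$. Set $N=\lfloor(K-1)/2\rfloor$.
>
> 1. Take $N+1$ steps of (2) with weight $0$ and stepsize $\eta=1/(4N+4)$. The observed vectors $(I-\eta A)^kb$, $0\le k\le N$, determine $b,Ab,\dots,A^Nb$.
> 2. Compute the orthogonal compression $H$ of $A$ to $\operatorname{span}\{b,\dots,A^{N-1}b\}$. List its eigenvalues with multiplicity.
> 3. For each real eigenvalue $z$, take one step with weight $0$ and stepsize $1/z$. For each nonreal conjugate pair, take the two steps given by (3).
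> 4. Return the last iterate.

The algorithm uses at most $K$ queries and needs neither $\omega$ nor $\gamma$. We analyze it in exact arithmetic and make no claim about its numerical stability.

### 3.3 Finite-time bounds

For TD(0), put $\psi=\arcsin\gamma$. Define
$$p=\frac{\pi}{2\pi-2\psi}\in\Big(\frac12,1\Big),\qquad q=\frac{p}{1+p}=\frac{\pi}{3\pi-2\psi}\in\Big(\frac13,\frac12\Big). \tag{4}$$

**Theorem 1.** *There are $c,C>0$ such that, whenever $1\le K\le c/\omega$, every randomized $K$-query algorithm has an instance on which*
$$\mathbb E\ln^+\frac1{\mathcal E(\hat\theta)}\le C\big(1+K^{1+p}\omega^p\big).$$

**Theorem 2.** *On every instance, Algorithm 1 uses positive stepsizes and weights in $[-\tan^2\psi,0]$, and its output satisfies*
$$\mathcal E(\hat\theta)\le C\exp\big(-cK^{1+p}\omega^p\big).$$
*If $K\ge2/\omega+3$, then $\hat\theta=\theta^*$.*

Let $K^*(\omega,\epsilon)$ be the smallest budget with which some randomized algorithm achieves $\mathcal E(\hat\theta)\le\epsilon$ with probability at least $1/2$ on every instance. Such an algorithm has $\mathbb E\ln^+(1/\mathcal E)\ge\frac12\ln\frac1\epsilon$. The two theorems therefore give the following.

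**Corollary 1.** *For $\omega$ and $\epsilon$ below a positive constant,*
$$K^*(\omega,\epsilon)=\Theta\Big(\min\big\{\omega^{-1},\ \omega^{-q}\ln^{1-q}\tfrac1\epsilon\big\}\Big).$$

**Sketch of the proofs:** The lower bound has three parts.

**A)** We take a direct sum of blocks close to $t(I+\gamma U)$, with independent Haar matrices $U$ and scales $t$ between $\omega$ and about $1/K$. A random rotation hides the blocks. The algorithm can then do no more than form linear combinations, apply $A$, and draw Gaussian vectors.

**B)** The coefficient of $b$ in the final residual is a polynomial $f$ with $f(0)=1$. A small residual in a block of dimension $n$ forces $f$ to be small inside that block's spectral circle, up to a loss of $O(K^2/n)$ in the logarithm.

**C)** We average $\ln|f|$ along a curve inside these circles, where scale $t$ has weight $O((\omega/t)^p)$. The trace bound permits $n$ to be almost $1/t$. Since $p<1$, the total loss is dominated by the top scale and is $O(K(K\omega)^p)$.

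For the upper bound, (1) shows that $N$ Krylov steps solve the system with matrix $A+(6/N)I$ to about $N$ digits. Up to a correction, the number of digits is a nonnegative harmonic function of the shift. Harnack's inequality preserves a fraction $c(N\omega)^p$ of them at shift zero.

Our next result shows that the sign of the momentum in Algorithm 1 is essential.

**Theorem 3.** *For every sufficiently small $\omega$ there is an instance with $\Phi=I$ on which the following holds. For all sequences $\eta_k>0$ and $\beta_k\in[0,1)$, the iterates of (2) satisfy*
$$\mathcal E(\theta^k)\ge\exp(-Ck\omega^p)\qquad\text{for all }k\ge0 .$$

The instance is chosen before the sequences. They may therefore be adaptive, random, or computed with full knowledge of the instance. Reaching error $\epsilon$ still takes $\Omega(\omega^{-p}\ln\frac1\epsilon)$ updates. Each feature vector has a single nonzero entry, so the sparsity that motivates the accelerated rate in [1] does not remove the gap.

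Theorem 1 covers projected AdaTD without restriction. Theorem 3 covers it until the projection first acts. Until then, $\|\theta^k\|\le\eta k$, so $v^k$ grows at most polynomially. The estimate in [1, Lemma 4] and the Cauchy–Schwarz inequality give
$$\|\theta^k\|^2\le\eta^2k\ln(1+v^k/\delta).$$
The radius in [1] is at least $2/\sqrt\omega$, and $p<1$. Hence, for fixed $\eta,\delta,\epsilon$ and small $\omega$, the projection is inactive during the first $O(\omega^{-p}\ln\frac1\epsilon)$ updates.

Both lower bounds also hold for the relative squared Euclidean error, as their proofs show. In that metric, the bound of Theorem 2 is multiplied by $1/\omega$.

## 4 Extension to TD($\lambda$) and Fast-Mixing Chains

### 4.1 The semi-gradient of TD($\lambda$)

For $\lambda\in[0,1)$, the mean semi-gradient of TD($\lambda$) is again $g(\theta)=b-A\theta$ [3], now with
$$A=\Phi^\top DM(\mathcal P)\Phi,\qquad b=\Phi^\top D(I-\gamma\lambda\mathcal P)^{-1}r,\qquad M(w)=\frac{1-\gamma w}{1-\gamma\lambda w}.$$
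We also allow a mixing condition with a parameter $\rho\in(0,1]$.

**Assumption 4.** On the mean-zero subspace of $L^2(\boldsymbol\pi)$, the norm of $\mathcal P$ is at most $\rho$.

For $\rho=1$ this holds for every chain. For $\rho<1$ it is stronger than the total-variation condition in [1]. Our hard chains satisfy both conditions, with prefactor $2$ in the latter.

### 4.2 Finite-time bounds

**Theorem 4.** *Fix $\gamma\in(0,1)$, $\lambda\in[0,1)$ and $\rho\in(0,1]$. For TD($\lambda$) under Assumptions 1–4, Theorems 1–3 and Corollary 1 hold with $p,q$ given by (4) and*
$$\psi=\arcsin\frac{\gamma\rho(1-\lambda)}{1-\gamma^2\rho^2\lambda}. \tag{5}$$

Both exponents decrease strictly as $\lambda$ increases or $\rho$ decreases. Longer traces therefore improve the dependence of the number of exact updates on $\omega$. Some rounded values for $\rho=1$ follow.

| $(\gamma,\lambda)$ | $(0.5,0)$ | $(0.9,0)$ | $(0.99,0)$ | $(0.99,0.9)$ |
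|---|---|---|---|---|
| Optimal exponent $q$ | 0.375 | 0.437 | 0.478 | 0.423 |
| Lower bound $p$ for weights in $[0,1)$ | 0.600 | 0.777 | 0.917 | 0.732 |

## 5 Proofs

We prove Theorems 1–3 in the setting of Section 4, which also proves Theorem 4. The technical lemmas are proved in Section 7. Put
$$\sigma=\sin\psi,\qquad \alpha=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}<1,\qquad \Gamma=\{te^{\mathrm i\xi}:t\ge0,\ |\xi|\le\psi\}.$$
The set $\Delta=\{M(w):|w|\le\rho\}$ is the disc with diameter $[M(\rho),M(-\rho)]$. Its center is
$$m_0=\frac{1-\gamma^2\rho^2\lambda}{1-\gamma^2\rho^2\lambda^2}\le1,$$
and its radius is $\sigma m_0$. Thus $\Delta$ lies in $\Gamma$ and touches both boundary rays.

### 5.1 Technical Lemmas

**Lemma 1.** *On every instance, for all $x,y\in\mathbb C^d$,*
$$x^{\mathsf H}Ax\in\Gamma,\qquad \operatorname{Re}x^{\mathsf H}Ax\ge(1-\alpha)\|x\|_\Sigma^2,\qquad |y^{\mathsf H}Ax|\le2\|x\|_\Sigma\|y\|_\Sigma .$$
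*Consequently,*
$$\|Ax\|_\Sigma\le\|Ax\|\le2\|x\|_\Sigma,\qquad \|A^{-1}x\|_\Sigma\le\frac{\|x\|}{(1-\alpha)\sqrt\omega}\le\frac{\|x\|_\Sigma}{(1-\alpha)\omega}. \tag{6}$$

**Lemma 2.** *Let $\mathbb R^d$ be an orthogonal sum of lines and planes $E_l$, identified with $\mathbb R$ or $\mathbb C$. Suppose that $A$ acts on $E_l$ as multiplication by a number in $t_l\operatorname{int}\Delta$, where $t_l\ge\omega$ and $\sum_lt_l\dim E_l\le1$. Let $0<\|\theta^*\|\le1/2$. Then some instance has matrix $A$, fixed point $\theta^*$, and covariance equal to $t_lI$ on each $E_l$.*

**Lemma 3.** *Let $A$ be a random matrix, $b$ a fixed vector, and $Q$ an independent Haar matrix. Suppose an algorithm queries the map $\theta\mapsto Q(b-AQ^\top\theta)$ at $Qx_1,\dots,Qx_K$. The joint law of $(A,x_1,\dots,x_K)$ can be realized using standard Gaussian vectors $y_1,\dots,y_K$ and a seed, all independent of each other and of $A$, so that*
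$$x_k\in\operatorname{span}\{b,y_1,\dots,y_K,Ax_1,\dots,Ax_{k-1}\}$$
*and $x_k$ is a measurable function of the seed and the listed vectors.*

For a real-linear map $\ell:W\to\mathbb C$ and a subspace $X\subseteq W$, let $\|\ell\|_X^2$ be the sum of $|\ell(u)|^2$ over an orthonormal basis of $X$. Then $|\ell(x)|\le\|\ell\|_X\|x\|$ for $x\in X$.

**Lemma 4.** *Let $U$ be Haar in dimension $n\ge8K$, and let $b\ne0$ be fixed. Let $\mathcal F_0$ be a sigma-algebra independent of $U$, and let $y_1,\dots,y_K$ be independent, $\mathcal F_0$-measurable standard Gaussian vectors. Put*
$$W_k=\operatorname{span}\{b,y_1,\dots,y_K,Ux_1,\dots,Ux_k\},$$
*where $x_k\in W_{k-1}$ is determined by $\mathcal F_0$ and $Ux_1,\dots,Ux_{k-1}$. Almost surely, for every $w\in\mathbb C$ there is a unique real-linear map $\ell_w:W_K\to\mathbb C$ with*
$$\ell_w(b)=1,\qquad \ell_w(y_k)=0,\qquad \ell_w(Ux_k)=w\,\ell_w(x_k)\qquad(1\le k\le K).$$
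*For each fixed $w$ with $|w|<1$,*
$$\mathbb E\big[\|b\|^2\|\ell_w\|_{W_K}^2\big]\le\frac{2\exp(6K^2/n)}{1-|w|^2}.$$

**Lemma 5.** *Let $\tau=\min\{2\psi/\pi,(1-p)/3\}$, and let $L\ge4$ be an integer. There are finitely many indices $j$, each with a level $i_j\in\{0,\dots,L+1\}$ and numbers $a_j\in[2^{i_j},C2^{i_j}]$ and $\sigma_j\in(0,\sigma)$. There are also a probability measure $\nu$ on $\mathbb C$ and a measurable map $z\mapsto j(z)$ on its support. They satisfy the following, with constants independent of $L$.*

*(a) At most $C\min\{2^i,2^{\tau(L+1-i)}\}$ indices have level $i$.*

*(b) If $j=j(z)$, then $z=a_j(1+\sigma_jw)$ for some $w$ with $1-|w|\ge c2^{-i_j}$.*

*(c) $\nu\{z:i_{j(z)}=i\}\le8\cdot2^{-pi}$.*

*(d) Every polynomial $f$ of degree at most $K$ with $f(0)=1$ satisfies $\int\ln|f|\,d\nu\ge-4K2^{-pL}$.*

**Lemma 6.** *If $\eta_k>0$ and $\beta_k\in[0,1)$ for all $k$, the iterates of (2) satisfy $\theta^*-\theta^k=f_k(A)\theta^*$, where $f_k$ is a product of $k$ factors of the form $1-\eta z$ with $\eta>0$.*

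### 5.2 Proof of Theorem 1

Treat the output as one more query, and pad with unused queries if necessary. After adjusting constants, it suffices to bound the accuracy of the $K$th query point.

**The instance.** Take the family from Lemma 5, with $L$ to be chosen. For an index $j$ of level $i$, let
$$n_j=\big\lceil8K\,2^{(p+\tau)(L+1-i)}\big\rceil,\qquad A_j=\omega a_j(I+\sigma_jU_j),\qquad t_j=\omega a_j/m_0\ge\omega,$$
where the $U_j$ are independent Haar matrices of size $n_j$. Put $A=\bigoplus_jA_j$ and $\Sigma=\bigoplus_jt_jI$. By (a), and since $p+2\tau<1$,
$$\operatorname{tr}\Sigma\le CK\omega2^L\sum_{i=0}^{L+1}2^{-(1-p-2\tau)(L+1-i)}\le C_1K\omega2^L .$$
Choose the largest $L$ with $C_1K\omega2^L\le1$. If $K\omega\le1/(16C_1)$, then
$$L\ge4,\qquad 2^{-L}\le2C_1K\omega. \tag{7}$$

Fix a deterministic vector $b$ with block norms $\|b_j\|=c_1\omega a_j4^{-i_j}$, and put $x^*=A^{-1}b$. Then $\|x_j^*\|\le c_14^{-i_j}/(1-\sigma)$. By (a), a small constant $c_1\le1$ gives
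$$\|x^*\|\le\tfrac12,\qquad \|x^*\|_\Sigma^2\le C\omega \tag{8}$$
for all values of the $U_j$.

Let $Q$ be an independent Haar matrix. Each $U_j$ splits into plane rotations and signs, and $\sigma_j<\sigma$. Lemma 2 therefore gives an instance with matrix $QAQ^\top$, covariance $Q\Sigma Q^\top$ and fixed point $Qx^*$.

Apply Lemma 3 and put $e=x^*-x_K$. By (8) and $\Sigma\succeq\omega I$, the relative squared error is at least $c\|e\|^2$, in both the value norm and the Euclidean norm.

**A polynomial common to all blocks.** Choose measurable real coefficients with
$$x_k=\mu_kb+\sum_l\mu'_{kl}y_l+\sum_{l<k}\mu_{kl}Ax_l .$$
Define polynomials by
$$s_k(z)=\mu_k+z\sum_{l<k}\mu_{kl}s_l(z),\qquad f(z)=1-zs_K(z).$$
Then $f(0)=1$ and $\deg f\le K$.

Lemma 4 applies to the components in block $j$. Here $\mathcal F_0$ is generated by the seed, the Gaussian vectors and all the other blocks. Let $\ell_{j,w}$ be the resulting map, and let $\|\ell_{j,w}\|$ be its norm on its whole domain.

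Take $z$ in the support of $\nu$, and let $j$ and $w$ be as in (b). The defining relations give
$$\ell_{j,w}(A_jx_{k,j})=\omega z\,\ell_{j,w}(x_{k,j}).$$
By induction on $k$, we have $\ell_{j,w}(x_{k,j})=s_k(\omega z)$. Hence
$$f(\omega z)=\ell_{j,w}(b_j-A_jx_{K,j})=\ell_{j,w}(A_je_j).$$
Since $\|A_j\|\le2\omega a_j$, we obtain
$$\ln|f(\omega z)|^2\le\ln\|e\|^2+Y(z),\qquad Y(z):=\ln\big(4c_1^{-2}16^{i_j}\|b_j\|^2\|\ell_{j,w}\|^2\big). \tag{9}$$
We have $Y\ge0$ because $\ell_{j,w}(b_j)=1$. If $j$ has level $i$, then Lemma 4, (b) and Jensen's inequality give
$$\mathbb EY(z)\le C(1+i)+K2^{-(p+\tau)(L+1-i)} .$$

**Averaging over the scales.** By (c) and Tonelli's theorem,
$$\mathbb E\int Y\,d\nu\le C\sum_{i\ge0}(1+i)2^{-pi}+8K2^{-p(L+1)}\sum_{i=0}^{L+1}2^{-\tau(L+1-i)}\le C(1+K2^{-pL}).$$
Integrate (9) and apply (d) to the polynomial $z\mapsto f(\omega z)$. Almost surely,
$$\ln^+\frac1{\|e\|^2}\le8K2^{-pL}+\int Y\,d\nu .$$
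Taking expectations and using (7) proves the bound on average over the instances. It therefore holds for at least one of them. ∎

### 5.3 Proof of Theorem 2

Put $a=(1-\alpha)\omega/2$ and $\Gamma_0=\{z\in\Gamma:\operatorname{Re}z\ge2a\}$. By Lemma 1, every Rayleigh quotient of $A$ lies in $\Gamma_0$. So do the eigenvalues of $H$, which proves the claims about stepsizes and weights.

Let $\chi(z)=\det(zI-H)$. The final error is
$$\theta^*-\hat\theta=\Big(I-\frac A{4N+4}\Big)^{N+1}\frac{\chi(A)\theta^*}{\chi(0)}. \tag{10}$$
By (6), the first factor has $\Sigma$-operator norm at most $(1+\frac1{2N+2})^{N+1}<2$.

If the Krylov space in step 2 is invariant under $A$, then $\chi(A)b=0$ and $\hat\theta=\theta^*$. This occurs whenever $N\ge d$, so (1) proves the last claim. Assume from now on that the space is not invariant. Then it has dimension $N<1/\omega$.

**A product estimate.** Let $u_1,\dots,u_{N+1}$ be the Gram–Schmidt orthonormalization of $b,\dots,A^Nb$. Put $h_k=u_{k+1}^\top Au_k>0$.

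For $k\le N$, the projection of $A^kb$ onto the Krylov space is $H^kb$. The Cayley–Hamilton theorem and comparison of leading coefficients then give
$$\chi(A)b=\|b\|\,h_1\cdots h_N\,u_{N+1}.$$
By Lemma 1, $h_k\le\|u_k\|_\Sigma^2+\|u_{k+1}\|_\Sigma^2$. Thus $\sum_kh_k\le2$ by (1). The arithmetic-geometric mean inequality and (6) yield
$$0<\|\chi(A)\theta^*\|_\Sigma\le\frac{2}{(1-\alpha)\sqrt\omega}\Big(\frac2N\Big)^N\|\theta^*\|_\Sigma . \tag{11}$$

**A bound for all shifts.** Let
$$\Omega=\big(\mathbb C\setminus(\Gamma-a)\big)\cup\{\operatorname{Re}z<a\},\qquad R(z)=|z-2a|/a .$$
Every $z\in\Omega$ is at distance at least $a\sigma$ from $\Gamma_0$. Hence $R(z)\ge\sigma$ and $1+|z|/a\le CR(z)$. It follows that
$$|\zeta|\le|\zeta-z|+|z|\le CR(z)|\zeta-z|\qquad(\zeta\in\Gamma_0). \tag{12}$$

For $z\in\Omega$, define $x$ by
$$(A-zI)x=b-\chi(A)b/\chi(z).$$
The polynomial $1-\chi(\cdot)/\chi(z)$ vanishes at $z$, so $x$ lies in the complex span of $u_1,\dots,u_N$. Consequently $x^{\mathsf H}(A-zI)x=x^{\mathsf H}A\theta^*$. Lemma 1 and (12) give
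$$(1-\alpha)\|x\|_\Sigma^2\le|x^{\mathsf H}Ax|\le CR(z)\,|x^{\mathsf H}(A-zI)x|\le CR(z)\|x\|_\Sigma\|\theta^*\|_\Sigma .$$
Also, $\chi(A)\theta^*/\chi(z)=\theta^*-x+zA^{-1}x$. By (6), its $\Sigma$-norm is at most $C_0R(z)^2\|\theta^*\|_\Sigma$, for a constant $C_0\ge2/(1-\alpha)$. Therefore
$$G(z)=\ln\frac{C_0R(z)^2|\chi(z)|\,\|\theta^*\|_\Sigma}{\|\chi(A)\theta^*\|_\Sigma}$$
is nonnegative on $\Omega$. It is harmonic there, because $(z-2a)^2\chi(z)$ has no zero in $\Omega$.

**Harnack's inequality.** The roots of $\chi$ have positive real parts, so $|\chi(-6/N)|\ge(6/N)^N$. By (11),
$$G(-6/N)\ge N-\tfrac12\ln(1/\omega).$$
A nonnegative harmonic function $F$ on the right half-plane satisfies $F(t)\le tF(1)$ for $t\ge1$. The map $z\mapsto(-1-z/a)^p$ sends $\mathbb C\setminus(\Gamma-a)$ conformally onto that half-plane, and it sends $-2a$ to $1$. Since $6/N>2a$,
$$G(-6/N)\le\Big(\frac6{Na}\Big)^pG(-2a).$$
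The same inequality in the half-plane $\{\operatorname{Re}z<a\}$ gives $G(-2a)\le3G(0)$.

Thus $G(0)\ge cN^{1+p}\omega^p$ when $N\ge\ln(1/\omega)$. For smaller $N$, the quantity $N^{1+p}\omega^p$ is bounded by a constant and $G(0)\ge0$. In both cases $G(0)\ge cN^{1+p}\omega^p-C$.

Finally, (10) gives $\mathcal E(\hat\theta)\le64C_0^2\exp(-2G(0))$, and $N\ge K/4$. ∎

### 5.4 Proof of Theorem 3

**The instance.** Put $s=1+1/p>2$ and $J=\lfloor(c_2/2\omega)^{1/s}\rfloor$, where $c_2$ is a small constant. Put $\rho'=\rho(1-J^{-2})$.

The smooth function $\xi\mapsto\arg M(\rho e^{\mathrm i\xi})$ attains its maximum $\psi$ at some $\xi_*$. Let $w_j$ be a $j$th root of unity nearest to $e^{\mathrm i\xi_*}$, and put $\psi_j=\arg M(\rho'w_j)$. The derivative vanishes at $\xi_*$, so
$$0\le\psi-\psi_j\le Cj^{-2}\qquad(j\le J). \tag{13}$$
Fix a constant $j_0$ such that $\psi_j\ge\psi/2$ for $j_0\le j\le J$. These $w_j$ are nonreal. For small $\omega$ we have $J>j_0$.

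For each $j\in\{j_0,\dots,J\}$, create a cycle of $j$ states, each of mass
$$t_j=c_2j^{-s}/|M(\rho'w_j)| .$$
On the unit disc, $1-\alpha\le|M|\le2$. Hence $t_j\ge\omega$. Since $s>2$, a small $c_2$ ensures $\sum_jjt_j\le1/2$. One further state takes the remaining mass, and this defines $\boldsymbol\pi$.

Let $\mathcal C$ advance each cycle by one state and fix the extra state. Set
$$\mathcal P=\rho'\mathcal C+(1-\rho')\mathbf 1\boldsymbol\pi^\top,\qquad \Phi=I .$$
Since $\mathcal C$ preserves $\boldsymbol\pi$, Assumptions 2–4 hold.

Let $u_j$ have entries $1,w_j,\dots,w_j^{j-1}$ on cycle $j$ and zero elsewhere. It has mean zero, so
$$Au_j=z_ju_j,\qquad z_j=c_2j^{-s}e^{\mathrm i\psi_j}.$$

**Weights on the eigenvalues.** We claim that there is a probability vector $(\nu_j)$ with
$$\sum_j\nu_j\ln|1-\eta z_j|\ge-C\omega^p\qquad\text{for every }\eta>0. \tag{14}$$
We use a classical integral from the theory of entire functions with zeros on a ray [19]:
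$$\int_0^\infty\ln(1+tz)\,t^{-p-1}dt=\frac{\pi z^p}{p\sin\pi p}\qquad\big(z\notin(-\infty,0]\big).$$
At $z=-e^{\mathrm i\psi}$ its real part vanishes, because $p(\pi-\psi)=\pi/2$.

Put $F(x)=\ln|1-\eta c_2x^{-s}e^{\mathrm i\psi}|$. Since $sp=p+1$, a change of variable gives $\int_0^\infty F(x)x^pdx=0$. As $x$ increases, $F$ changes sign once, from positive to negative. Therefore
$$\int_0^JF(x)x^pdx\ge0. \tag{15}$$

On the strip $\psi/2\le\operatorname{Im}\zeta\le\psi$ we have $|1-e^\zeta|\ge\sin(\psi/2)\max\{1,|e^\zeta|\}$. The first two derivatives of $\ln(1-e^\zeta)$ are therefore bounded there. Together with (13), this gives
$$|F'(x)|\le C/x,\qquad |F''(x)|\le C/x^2,\qquad \big|F(j)-\ln|1-\eta z_j|\big|\le C/j^2,$$
uniformly in $\eta$.

Let $\tilde F$ interpolate the values $\ln|1-\eta z_j|$ linearly between the integers $j_0,\dots,J$, and extend it as a constant to $(0,j_0]$. Then $|\tilde F-F|\le Cx^{-2}$ on $[j_0,J]$. On $(0,j_0]$ we have $|\tilde F-F|\le C(1+\ln(j_0/x))$. Since $p<1$, (15) implies
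$$\int_0^J\tilde F(x)x^pdx\ge-C .$$
The average $(p+1)J^{-p-1}\int_0^J\tilde F(x)x^pdx$ is a convex combination of the interpolated values, with weights $\nu_j$ that do not depend on $\eta$. As $J^{-p-1}\le C\omega^p$, this proves (14).

**Conclusion.** On cycle $j$, let $\theta^*$ be a multiple of $\operatorname{Re}u_j$ whose squared $\Sigma$-norm is proportional to $\nu_j$. Let it vanish at the extra state, and scale it so that $\|\theta^*\|=1/2$. The rewards $\mathcal R(x,x')=\theta^*(x)-\gamma\theta^*(x')$ satisfy Assumption 1 and have fixed point $\theta^*$.

Since $w_j^2\ne1$, we have $\|\operatorname{Re}(\zeta u_j)\|=|\zeta|\,\|\operatorname{Re}u_j\|$ for all $\zeta\in\mathbb C$. Lemma 6, Jensen's inequality and (14) now give
$$\mathcal E(\theta^k)=\sum_j\nu_j|f_k(z_j)|^2\ge\exp\Big(2\sum_j\nu_j\ln|f_k(z_j)|\Big)\ge\exp(-Ck\omega^p).$$
For the Euclidean error, make the squared Euclidean norms on the cycles proportional to $\nu_j$ instead. ∎

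## 6 Conclusions

For bounded features and exact semi-gradients, we determined the query complexity of linear TD up to constants that depend on $\gamma,\lambda,\rho$. Randomization and matrix stepsizes built from semi-gradients cannot improve its order. The unprojected AdaTD recursion is polynomially slower under every scalar stepsize rule, even with one-hot features, while negative momentum makes it optimal. We have not determined the sharp dependence on $1-\gamma$, or the batch size needed to retain the optimal number of updates.

## 7 Proofs of Technical Lemmas

Lemmas 3 and 4 use a standard consequence of invariance. Suppose adaptively chosen products with a Haar matrix $U$, or with its transpose, have revealed $U$ on a subspace $V$. Conditionally on these products, $U$ is a uniformly distributed isometry from $V^\perp$ to $(UV)^\perp$. This follows by induction on the number of products; see [9, Theorem 3.1] for the one-sided form.

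### 7.1 Proof of Lemma 1

The operator $\mathcal P$ is a contraction on $L^2(\boldsymbol\pi)$, and
$$I-M(\mathcal P)=\gamma(1-\lambda)\sum_{k\ge0}(\gamma\lambda)^k\mathcal P^{k+1}.$$
Thus $I-M(\mathcal P)$ has norm at most $\alpha$. Since $y^{\mathsf H}Ax=\langle\Phi y,M(\mathcal P)\Phi x\rangle_{\boldsymbol\pi}$, the second and third claims follow.

The constants and the mean-zero functions are orthogonal invariant subspaces of $\mathcal P$. On the constants, $M(\mathcal P)$ is the positive scalar $M(1)$.

Von Neumann's inequality states that $\|F(T)\|\le\max_{|w|\le1}|F(w)|$ for a Hilbert space contraction $T$ and a function $F$ analytic near the closed unit disc. Apply it to $T=\mathcal P/\rho$ on the mean-zero subspace. It gives $\|M(\mathcal P)-m_0I\|\le\sigma m_0$ there, so the Rayleigh quotients on that subspace lie in $\Delta$. The first claim follows because $\Gamma$ is a convex cone.

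The first part of (6) follows from the third claim and $\Sigma\preceq I$. For $y=A^{-1}x$, the second claim gives $(1-\alpha)\|y\|_\Sigma^2\le\|y\|\|x\|$. Using $\Sigma\succeq\omega I$ completes the proof. ∎

### 7.2 Proof of Lemma 2

Write the multiplier on $E_l$ as $t_lM(w_l)$, where $|w_l|<\rho$ and $w_l$ is real if $E_l$ is a line. Choose $\rho'$ with $\max_l|w_l|<\rho'<\rho$.

For a line, let $G_l=\{\pm1\}$. For a plane, let $G_l$ be the group of $n$th roots of unity, with $n\ge3$ so large that its convex hull contains $w_l/\rho'$. In both cases some random element $X_l$ of $G_l$ has mean $w_l/\rho'$.

Put $T=\sum_lt_l\dim E_l$. The states are the pairs $(l,x)$ with $x\in G_l$, and
$$\boldsymbol\pi(l,x)=\frac{t_l\dim E_l}{T|G_l|},\qquad \phi(l,x)=\sqrt T\,\bar x\in E_l .$$
With probability $\rho'$, the chain moves from $(l,x)$ to $(l,xX_l)$, using a fresh copy of $X_l$. Otherwise it draws a new state from $\boldsymbol\pi$.

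Both moves preserve $\boldsymbol\pi$, so Assumptions 2 and 4 hold. The features have mean zero and norm $\sqrt T\le1$. Their covariance is $t_lI$ on $E_l$.

For $\theta\in E_l$, the function $\Phi\theta$ equals $\sqrt T\operatorname{Re}(x\theta)$ at $(l,x)$ and vanishes on the other components. Hence $\mathcal P\Phi\theta=\Phi(w_l\theta)$, and
$$\Phi^\top DM(\mathcal P)\Phi\theta=t_lM(w_l)\theta=A\theta .$$
Finally, the rewards $\mathcal R(s,s')=(\phi(s)-\gamma\phi(s'))^\top\theta^*$ are bounded by one and have value function $\Phi\theta^*$. ∎

### 7.3 Proof of Lemma 3

We sample $Q$ as it is needed, keeping track of a subspace $Z$ on which it is known. Initially $Z=\{0\}$.

If the $k$th query has a nonzero component orthogonal to $QZ$, normalize that component. Declare its preimage to be the normalized projection of $y_k$ onto $Z^\perp$, and add this vector to $Z$. Now $x_k$ is determined and lies in $Z$.

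Next compute $b-Ax_k$. If it has a nonzero component orthogonal to $Z$, map that direction to a uniform unit vector in $(QZ)^\perp$, drawn from the seed, and enlarge $Z$. The answer to the query is now determined. After the last query, complete $Q$ uniformly. The seed also contains the algorithm's own randomness.

The vector $y_k$ is not used before round $k$. Conditionally on $A$, each extension therefore has the conditional law of a Haar matrix, so the simulation has the required joint law. It accesses $A$ only through the products $Ax_k$. After round $k$,
$$Z\subseteq\operatorname{span}\{b,y_1,\dots,y_k,Ax_1,\dots,Ax_k\}.$$
Both claims follow. ∎

### 7.4 Proof of Lemma 4

Write $\ell=\ell_w$ and $V_k=\operatorname{span}\{x_1,\dots,x_k\}$. Both $V_k$ and $UV_k$ lie in $W_k$. We construct $\ell$ inductively, and show at the same time that $\dim W_k=K+1+\dim V_k$.

Almost surely $b,y_1,\dots,y_K$ are linearly independent, which defines $\ell$ on $W_0$. If $x_k\in V_{k-1}$, the spaces do not change and the new relation holds by linearity.

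Otherwise, let $v$ be the normalized component of $x_k$ orthogonal to $V_{k-1}$. Let $X$ be the orthogonal complement of $UV_{k-1}$ in $W_{k-1}$, so that $\dim X=K+1$. Given the past, $Uv$ is uniform on the unit sphere of $(UV_{k-1})^\perp$. Write
$$Uv=\xi_1+\xi_2,\qquad \xi_1\in X,\quad \xi_2\perp W_{k-1}.$$
Almost surely $\xi_2\ne0$. The unique extension of $\ell$ is then given by $\ell(\xi_2)=w\ell(v)-\ell(\xi_1)$. The exceptional null events do not depend on $w$.

Now fix $|w|<1$ and consider the potential
$$F_k=\|\ell\|_{W_k}^2-|w|^2\|\ell\|_{V_k}^2\ \ge\ (1-|w|^2)\|\ell\|_{W_k}^2 . \tag{16}$$
Since $U$ is an isometry, $\|\ell\|_{UV_{k-1}}^2=|w|^2\|\ell\|_{V_{k-1}}^2$. Thus $F_{k-1}=\|\ell\|_X^2$. Since $v\in W_{k-1}$ is orthogonal to $V_{k-1}$, we also have $|\ell(v)|^2\le F_{k-1}$. At a step that enlarges the spaces,
$$F_k-F_{k-1}=\frac{|w\ell(v)-\ell(\xi_1)|^2}{\|\xi_2\|^2}-|w\ell(v)|^2 .$$

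Represent $(\xi_1,\xi_2)$ as a normalized standard Gaussian vector $(Z_1,Z_2)$. Then $\xi_1/\|\xi_2\|=Z_1/\|Z_2\|$ and $\|\xi_2\|^{-2}=1+\|Z_1\|^2/\|Z_2\|^2$. Moreover,
$$\mathbb E\|Z_2\|^{-2}=\frac1{n-\dim W_{k-1}-2}\le\frac1{n-2K-2}\le\frac2n .$$
The cross term has mean zero by the symmetry $Z_1\mapsto-Z_1$. Hence
$$\mathbb E[F_k-F_{k-1}\mid\text{past}]\le\frac2n\Big((K+1)|w\ell(v)|^2+\|\ell\|_X^2\Big)\le\frac{6K}nF_{k-1}.$$

Finally, $F_0$ is the inverse squared distance from $b$ to the uniformly random subspace $\operatorname{span}\{y_1,\dots,y_K\}$. The same Gaussian representation gives
$$\mathbb E[\|b\|^2F_0]=1+\frac K{n-K-2}\le2 .$$
Iterating the conditional bound and using (16) proves the lemma. ∎

### 7.5 Proof of Lemma 5

**The measure.** For $0<|\zeta|\le1$, put $u=(1+\zeta)/2$ and define, with principal powers,
$$h(\zeta)=\frac{u^{1/p}(1+u^\tau)}{\zeta},\qquad \Psi(\zeta)=1+2^Lh(\zeta).$$
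On $[-1,0)$, the function $h$ runs from $0$ to $-\infty$. Thus $\Psi$ has a zero $\zeta_0\in(-1,0)$. The number $u_0=(1+\zeta_0)/2$ satisfies $u_0\le2^{-pL}\le1/4$.

Let $\nu$ be the image under $\Psi$ of the Poisson measure on the unit circle with pole $\zeta_0$.

For $f$ as in (d), the function $\zeta^Kf(\Psi(\zeta))$ is analytic in the disc and continuous on its closure. The logarithm of its modulus is subharmonic, so
$$\int\ln|f|\,d\nu\ge K\ln|\zeta_0|=K\ln(1-2u_0)\ge-4K2^{-pL}.$$
This proves (d).

**The curve.** By conjugate symmetry, it suffices to consider $\zeta=e^{2\mathrm i\xi}$ with $0\le\xi\le\pi/2$. Then $u=xe^{\mathrm i\xi}$ with $x=\cos\xi$, and
$$x^{1/p}\le|h|\le2x^{1/p}.$$
For $x>0$,
$$\arg h=-\frac{2\psi}\pi\xi+\arg(1+x^\tau e^{\mathrm i\tau\xi}).$$
The last argument is at most $\tau\xi\le2\psi\xi/\pi$. It is at least $\frac12x^\tau\sin(\tau\xi)\ge\tau\xi x^\tau/\pi$. Therefore
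$$|\arg h|\le\psi-\tau x^\tau/2. \tag{17}$$

For $z=\Psi(\zeta)$, we thus have $1\le|z|<2^{L+2}$. Assign to $z$ the level $i$ with $2^i\le|z|<2^{i+1}$. If $i\ge1$, then
$$2^L|h|\ge|z|/2,\qquad x\ge x^{1/p}\ge2^{i-L-2}. \tag{18}$$

Since $|\zeta_0|\ge1/2$, the Poisson density $(1-\zeta_0^2)/|\zeta-\zeta_0|^2$ is at most $2u_0/x^2$. Integrating against $d\xi/\pi$ on $[-\pi/2,\pi/2]$ shows that $\{x\ge x_1\}$ has Poisson measure at most $2u_0/x_1$. By (18), level $i\ge1$ requires $x\ge2^{p(i-L-2)}$. Its measure is therefore at most $8\cdot2^{-pi}$, and the same bound is trivial for $i=0$. We will choose $j(z)$ to have the level of $z$, so this proves (c).

**The discs.** Put
$$\mathsf d(z)=\sigma\operatorname{Re}z-\cos\psi\,|\operatorname{Im}z|=|z|\sin(\psi-|\arg z|).$$
By (17),
$$\mathsf d(z)=\sigma+2^L\mathsf d(h)\ge\sigma+2^L|h|\,\tau x^\tau/\pi .$$
The first term gives $\mathsf d(z)/|z|\ge c2^{-i}$. For $i\ge1$, the second term and (18) give $\mathsf d(z)/|z|\ge c2^{-\tau(L+1-i)}$. For $i=0$, this last bound follows from the first.

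Put $k_i=\min\{2^i,2^{\tau(L+1-i)}\}\ge1$. We have shown that $\psi-|\arg z|\ge c/k_i$. Hence, for a constant $\kappa\in(0,\sigma/3]$,
$$\sin|\arg z|\le\sigma-3\kappa/k_i .$$

At level $i$, take the centers $a_j$ from the grid $2^i(1+l\kappa/k_i)$, $l=0,1,\dots$, stopping at the first point beyond $2^{i+1}/\cos\psi$. Set $\sigma_j=\sigma-\kappa/k_i$. There are at most $Ck_i$ such centers, which proves (a).

For $z$ of level $i$, the number $a^*=|z|/\cos(\arg z)$ lies in $[2^i,2^{i+1}/\cos\psi]$ and satisfies $|z/a^*-1|=\sin|\arg z|$. Let $a_{j(z)}$ be the first center of level $i$ that is at least $a^*$. With $j=j(z)$,
$$\Big|\frac z{a_j}-1\Big|\le\sin|\arg z|+\frac{|z|}{a^*}\cdot\frac{a_j-a^*}{a_j}\le\sigma_j-\frac\kappa{k_i}.$$
Thus $w=(z/a_j-1)/\sigma_j$ satisfies $1-|w|\ge\kappa/k_i\ge\kappa2^{-i}$. This proves (b). ∎
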